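# Optimal parameters of the two-step parameterized iteration method for a class of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step parameterized (TSP) iteration method of Huang, Wang, Xu and Cui solves $(W+iT)x=b$, where $W,T$ are real symmetric positive semi-definite and at least one of them is definite. Its known parameters minimize only an upper bound of the spectral radius. We give a necessary and sufficient convergence condition. For every pair $(W,T)$ with at least three distinct generalized eigenvalues, we also find all parameter triples that minimize the spectral radius itself. They are determined by three eigenvalues and the unique root of an explicit scalar equation. The earlier parameters are optimal exactly when the angular width $\Theta$ of the spectrum reaches a threshold, which always exceeds $80^\circ$.

We then let the parameters change at every half-step, depending only on spectral bounds. The best worst-case asymptotic convergence factor equals the elliptic nome of modulus $\sin\Theta$ if and only if $\sin\Theta\,K(\sin\Theta)\le\pi$, where $K$ is the complete elliptic integral. For larger $\Theta$, under-relaxed steps give a strictly smaller factor. We determine this factor when $\cos\Theta\le10^{-4}$ and bound it in the remaining range.

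**MSC:** 65F10, 65F50

**Keywords:** Complex symmetric linear systems; Two-step parameterized iteration method; Optimal parameters; Nonstationary iteration; Equilibrium measure

## 1. Introduction

This paper concerns the linear system

$$Ax\equiv(W+iT)x=b,\tag{1}$$

where $W,T\in\mathbb R^{n\times n}$ are symmetric positive semi-definite and at least one of them is positive definite. Structural dynamics and damped Helmholtz equations are typical sources of (1); see [1,2].

Many methods for (1) require only solves with real positive definite matrices. Bai et al. introduced the MHSS and PMHSS iteration methods [1,2], and Hezari et al. [3] proposed the scale-splitting method. Its two-step form is the DSS, or TSCSP, method [4,5]. Salkuyeh and Siahkolaei [6] allowed different scalings in the two half-steps and obtained the TTSCSP method; see also [7]. Xiao and Wang [8] added a relaxation parameter to the single-step scheme, which gives the PFPAE method. Huang et al. [9] combined two scalings with relaxation as follows.

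**The TSP iteration method:** For $\alpha,\omega,\delta>0$, a starting vector $x^{(0)}$ and $k=0,1,\dots$, solve

$$\begin{cases}(\omega W+T)x^{(k+\frac12)}=[(1-\alpha)(\omega W+T)-i\alpha(\omega T-W)]x^{(k)}+\alpha(\omega-i)b,\\(\delta T+W)x^{(k+1)}=[(1-\alpha)(\delta T+W)-i\alpha(T-\delta W)]x^{(k+\frac12)}+\alpha(1-\delta i)b.\end{cases}\tag{2}$$

The main result of [9] (Theorems 3.1, 3.3 and 3.4) is a sufficient convergence condition, together with quasi-optimal parameters that minimize an upper bound of the spectral radius. The minimum $\gamma^*$ of that bound is less than $1/2$. Minimizing the spectral radius itself was left as an open problem in [9, Section 7]. The analyses of the TTSCSP method in [6] and of the more recent dual-parameter double-step method in [10] also minimize upper bounds, and we know of no earlier solution.

We solve this problem for every pair $(W,T)$ with at least three distinct generalized eigenvalues; the other pairs are trivial. There are two competing optima, and the optimal parameters jump from one to the other at a threshold. We also determine how much can be gained by varying all the parameters, when they are chosen in advance from spectral bounds. This second question is settled for angular widths up to about $80.3^\circ$ and for widths very close to $90^\circ$. In between we prove bounds only.

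For $\alpha=1$, the scalar problems that arise are the classical ones of Zolotarev and of ADI theory [11,12]. We use their equilibrium measure and the standard device of averaging against a measure [13]. The superposition of equilibrium measures in Theorem 5.2 follows an idea of Buyarov and Rakhmanov [14]. Our contribution is the treatment of the relaxation parameter.

Section 2 describes the spectrum of the TSP iteration matrix. Section 3 contains the convergence condition and the optimal parameters, and Section 4 compares them with earlier choices. The nonstationary method is analyzed in Section 5. Section 6 lists numerical values, and Section 7 concludes the paper.

We write $\rho(\cdot)$ for the spectral radius, $K(k)=\int_0^{\pi/2}(1-k^2\sin^2x)^{-1/2}dx$, and

$$\beta=1-\alpha,\qquad s=2\alpha-1=\alpha^2-\beta^2 .$$

## 2. The TSP iteration method and its spectrum

Since $W+T$ is positive definite, there is a real nonsingular matrix $X$ with

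$$X^TWX=\operatorname{diag}(\cos\theta_j),\qquad X^TTX=\operatorname{diag}(\sin\theta_j),\qquad 0\le\theta_j\le\pi/2 .$$

We call the $\theta_j$ the *angles* of $(W,T)$. If $W$ is definite, the numbers $\tan\theta_j$ are the eigenvalues of $W^{-1}T$. Put

$$\Theta=\theta_{\max}-\theta_{\min},\qquad\bar\theta=\frac{\theta_{\min}+\theta_{\max}}2,\qquad d=\cos\Theta,\qquad e=\max_j\cos2(\theta_j-\bar\theta).$$

Then $\Theta<\pi/2$ and $0<d\le e\le1$. Moreover, $d<e$ if and only if there are at least three distinct angles.

Write $\omega=\cot\phi_1$ and $\delta=\tan\phi_2$ with $\phi_1,\phi_2\in(0,\pi/2)$. In this notation, the quasi-optimal parameters and the bound of [9] are

$$\alpha=\cos^2\frac\Theta2,\qquad\omega=\cot\bar\theta,\qquad\delta=\tan\bar\theta,\qquad\gamma^*=\sin^2\frac\Theta2=\frac{1-d}2.\tag{3}$$

Define

$$F_\alpha(x)=\beta^2+\alpha^2\tan^2x,\qquad H(\alpha,c,t)=s^2+4\alpha^2\,\frac{\beta^2-sct}{(c+t)^2}.$$

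**Lemma 2.1.** *The iteration matrix of (2) is $\mathcal T(\alpha,\omega,\delta)=X\operatorname{diag}(\lambda_j)X^{-1}$, where*

$$|\lambda_j|^2=F_\alpha(\theta_j-\phi_1)F_\alpha(\theta_j-\phi_2)=H(\alpha,c,t_j),\qquad c=\cos(\phi_1-\phi_2),\quad t_j=\cos(2\theta_j-\phi_1-\phi_2).\tag{4}$$

**Proof.** In the basis $X$, the half-step with angle $\phi$ multiplies the $j$th error component by $\beta-i\alpha\tan(\theta_j-\phi)$. This gives the first equality. For the second, put $x_l=\theta_j-\phi_l$ and use

$$F_\alpha(x)=\alpha^2\sec^2x-s,\qquad2\cos x_1\cos x_2=c+t_j,\qquad\cos^2x_1+\cos^2x_2=1+ct_j.\qquad■$$

In particular $c+t_j>0$. The matrix $X^T(W+T)X$ is diagonal, so the operator norm of $\mathcal T$ induced by $\|x\|_{W+T}=(x^*(W+T)x)^{1/2}$ equals $\rho(\mathcal T)$. We shall often use

$$\sqrt{H(1,c,t)}=\frac{|c-t|}{c+t},\qquad\sqrt{H(\alpha,1,t)}=\beta^2+\alpha^2\frac{1-t}{1+t},\tag{5}$$

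$$\partial_cH(\alpha,c,t)=4\alpha^2\,\frac{st(c-t)-2\beta^2}{(c+t)^3}.\tag{6}$$

Let $0<c<1$ and $0<t\le1$. If $s\le0$, then $st(c-t)\le-s\le\beta^2$. If $0<s\le1/2$, then $st(c-t)<1/8\le2\beta^2$. Hence, for such $c$ and $t$,

$$\partial_cH(\alpha,c,t)<0\qquad\text{whenever }0<\alpha\le3/4.\tag{7}$$

## 3. Convergence analysis and optimal parameters of the TSP iteration method

We begin with the exact convergence condition.

**Theorem 3.1.** *Let $W,T$ be as in (1) and $\alpha,\omega,\delta>0$. Let $t_{\min},t_{\max}$ be the extreme values of the $t_j$ in (4). Then*

$$\rho(\mathcal T)^2=\max\{H(\alpha,c,t_{\min}),H(\alpha,c,t_{\max})\}.$$

*The TSP iteration method converges for every starting vector if and only if*

$$\alpha\left[(1-\alpha)^2-(2\alpha-1)ct\right]<(1-\alpha)(c+t)^2\qquad\text{for }t=t_{\min}\text{ and }t=t_{\max}.$$

**Proof.** With $y=1/(c+t)$ we have

$$H=s^2+4\alpha^2\left[(\beta^2+sc^2)y^2-scy\right].\tag{8}$$

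Since $\beta^2+sc^2=\beta^2(1-c^2)+\alpha^2c^2>0$, this is a convex function of $y$. Its maximum is therefore attained at an extreme $t_j$. The criterion is the inequality $H<1$, rewritten by means of $1-s^2=4\alpha\beta$. ■

For the rest of this section, assume $d<e$. Then $\rho(\mathcal T)>0$ for all parameters, since at most two distinct angles can be annihilated. If instead $d=e$, the infimum of $\rho(\mathcal T)$ is $0$, as one sees by taking $\alpha=1$ and letting $\phi_1\to\theta_{\min}$, $\phi_2\to\theta_{\max}$.

Formula (4) makes sense for all $\phi_1,\phi_2\in[\theta_{\min},\theta_{\max}]$, even if an endpoint is $0$ or $\pi/2$. We admit these values temporarily. The minimizers will turn out to be interior.

**Lemma 3.1.** *The spectral radius can be strictly decreased unless $\alpha\le1$ and $\{\phi_1,\phi_2\}=\{\bar\theta-\psi,\bar\theta+\psi\}$ with $0\le\psi\le\Theta/2$. For parameters of this form, with $c=\cos2\psi\in[d,1]$,*

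$$\rho(\mathcal T)^2=V(\alpha,c):=\max\{H(\alpha,c,d),H(\alpha,c,e)\}.$$

**Proof.** Replacing $\alpha>1$ by $1$ strictly decreases every factor in (4). Moving an angle $\phi_l\notin[\theta_{\min},\theta_{\max}]$ to the nearest endpoint strictly decreases every factor containing it. So let $\phi_{1,2}=m\pm\psi$ lie in this interval, where $\psi\ge0$, and suppose that $\eta=|m-\bar\theta|>0$. Then $\psi+\eta\le\Theta/2$.

Put $r=\min_j|\theta_j-\bar\theta|$ and

$$G_\psi(x)=F_\alpha(x-\psi)F_\alpha(x+\psi)=H(\alpha,\cos2\psi,\cos2x).$$

The numbers $|\theta_j-m|$ have maximum $\Theta/2+\eta$ and minimum at most $r+\eta$. By the convexity of (8), the spectral radius $\rho$ satisfies

$$\rho^2\ge G_\psi(x+\eta)\qquad\text{for all }x\in[r,\Theta/2].$$

Let $\rho'$ be the spectral radius for the same $\alpha$ and the angles $\bar\theta\pm|\psi-\eta|$. For some $x\in[r,\Theta/2]$,

$$0<\rho'^2=F_\alpha(x+\eta-\psi)\,F_\alpha(x-\eta+\psi).$$

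If $x+\psi>0$, then $|x-\eta+\psi|<x+\eta+\psi\le\Theta$, and so $\rho'^2<G_\psi(x+\eta)\le\rho^2$. If $x=\psi=0$, then $\rho'^2=F_\alpha(\eta)^2<F_\alpha(\Theta/2+\eta)^2\le\rho^2$. The last assertion follows from Theorem 3.1. ■

To state the optimal parameters, put

$$p=e+d,\qquad h=e-d,\qquad c_-=\sqrt{dp/2},\qquad c_+=\sqrt{de}.$$

Thus $d<c_-<c_+<e$. For $c\in[c_-,c_+]$ define

$$\begin{gathered}w=de-c^2,\qquad u=cw,\qquad D=2c+p,\qquad N=h^2+4w(1-c^2),\\Q=2c^2D-pw,\qquad M=(p-2c^3)D+2pu,\end{gathered}$$

$$\alpha(c)=\left(1+\sqrt{\frac u{D+u}}\right)^{-1},\qquad R(c)=(2\alpha(c)-1)\frac{\sqrt N}D.\tag{9}$$

With $z=u/D$, the choice $\alpha=\alpha(c)$ is equivalent to $\alpha\in(1/2,1]$ and $\beta^2/s=z$. It gives $s=(\sqrt{1+z}-\sqrt z)^2$ and $\alpha^2/s=1+z$.

**Lemma 3.2.** *The equation*

$$QN=2M\sqrt{u(D+u)}\tag{10}$$

*has exactly one root $c_*$ in $(c_-,c_+)$. The function $R$ is strictly decreasing on $[c_-,c_*]$ and strictly increasing on $[c_*,c_+]$. At $c_*$ we have $N\ge4(1-c^2)\sqrt w$.*

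**Proof.** On $[c_-,c_+)$ the following elementary inequalities hold:

$$0<w\le\frac{dh}2\le\frac18,\qquad w<c^2,\qquad1-c^2\ge h+w\ge3w,\qquad p\ge2c,\qquad D\ge4c.\tag{11}$$

They imply $0<Q\le2c^2D$ and $M\ge p(1-c^2)D>0$. Differentiation gives

$$z'=-\frac Q{D^2},\qquad(\log s)'=-\frac{z'}{\sqrt{z(1+z)}},\qquad N'=-8c(1-c^2+w).$$

Also $M=N+2cD(1-c^2+w)$. Therefore

$$(\log R)'=\frac{2M}{ND}(\Lambda-1),\qquad\text{where}\quad\Lambda=\frac{QN}{2M\sqrt{u(D+u)}}.$$

The bounds above yield

$$\Lambda\le\frac{c^2N}{p(1-c^2)\sqrt{cwD}}\le\frac N{4(1-c^2)\sqrt w}.\tag{12}$$

At $c=c_-$ we have $c^2=dp/2$, $w=dh/2$, $N\le h(1-c^2)(1+2d)$, $c\ge d$ and $D\ge4d+h$. Since $h\le1-d$, the first bound in (12) gives

$$\Lambda(c_-)^2\le\frac{h(1+2d)^2}{2(4d+h)}\le\frac{(1-d)(1+2d)^2}{2(1+3d)}<\frac12.$$

On the other hand, $\Lambda\to\infty$ as $c\to c_+$. It remains to show that $\Lambda'>0$ wherever $\Lambda\ge1$.

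At such a point (12) gives $N\ge4(1-c^2)\sqrt w$. By (11) and $\sqrt w\le3/8$,

$$-\frac{N'}N\le\frac{8c}{3\sqrt w}\le\frac cw.$$

Furthermore, $Q'=6cD$, $u'=w-2c^2<0$ and $M-cM'=p^2+8pc^3+12c^4>0$. Hence

$$\frac{Q'}Q\ge\frac3c,\qquad\frac{M'}M<\frac1c,\qquad-\frac{u'}{2u}=\frac cw-\frac1{2c},\qquad\frac{(D+u)'}{2(D+u)}<\frac1{4c}.$$

Combining these estimates, we obtain $(\log\Lambda)'>5/(4c)>0$. ■

The next two theorems solve the problem posed in [9].

**Theorem 3.2.** *Let $W,T$ be as in (1), with at least three distinct angles. Then*

$$\rho_{\rm opt}:=\min_{\alpha,\omega,\delta>0}\rho(\mathcal T(\alpha,\omega,\delta))=\min\left\{\frac{1-d}2,\ R(c_*)\right\}.$$

*The value $(1-d)/2$ is attained by the triple (3). The value $R(c_*)$ is attained by the two triples*

$$\alpha=\alpha(c_*)<1,\qquad\omega=\cot(\bar\theta\pm\psi_*),\qquad\delta=\tan(\bar\theta\mp\psi_*),\qquad\psi_*=\tfrac12\arccos c_*.\tag{13}$$

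*Every minimizer is one of these three triples.*

**Proof.** By Lemma 3.1, it suffices to find the minimizers of the continuous function $V$ on $[0,1]\times[d,1]$.

By (5), $\sqrt{V(\alpha,1)}=\beta^2+\alpha^2\tan^2(\Theta/2)$. This has the unique minimum $(1-d)/2$, attained at $\alpha=\cos^2(\Theta/2)$, which is the triple (3). In particular, the points with $\alpha=0$, where $V=1$, are not minimizers.

Now let $(\alpha,c)$ be a minimizer with $c<1$. By (7), $\alpha>3/4$. Also $c>d$. Indeed, at $c=d$ formula (6) shows that $\partial_cH<0$ for both $t=d$ and $t=e$. The only exception is $\alpha=1$, $t=d$, where $H=0<V$.

We claim that $H(\alpha,c,d)=H(\alpha,c,e)$. Otherwise $(\alpha,c)$ is a local minimizer of a single function $H(\cdot,\cdot,t)$ with $t\in\{d,e\}$, and (6) gives

$$c=t+\frac{2\beta^2}{st}.\tag{14}$$

If $\alpha=1$, then $c=t$ and $V=0$, which is impossible. So $0<s<1$ and $t<1$. Along the curve (14),

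$$H=(1-t^2)\left(\frac1{s^2}+\frac{4t^2}{s(1-s)^2}\right)^{-1}.$$

The expression in parentheses is strictly convex on $(0,1)$, so it has no local maximum. Thus $H$ has no local minimum along the curve. This contradiction proves the claim.

From (8),

$$H(\alpha,c,d)-H(\alpha,c,e)=\frac{4\alpha^2h}{(c+d)^2(c+e)^2}\left[\beta^2D-sc(de-c^2)\right].\tag{15}$$

Therefore $c\le c_+$ and $\beta^2/s=u/D$. Since $c<e$, we have $\partial_cH(\alpha,c,e)<0$. Minimality then requires $\partial_cH(\alpha,c,d)\ge0$, that is,

$$0\le d(c-d)D-2u=(c+d)(2c^2-dp).$$

Hence $c\in[c_-,c_+]$ and $\alpha=\alpha(c)$.

For every $c\in[c_-,c_+]$ and $\alpha=\alpha(c)$, the quadratic (8) takes equal values at $y=1/(c+d)$ and $y=1/(c+e)$, by (15). Its common value there is

$$s^2-\frac{4\alpha^2sc}D=s^2\,\frac{D^2-4c(D+u)}{D^2}=\frac{s^2N}{D^2}=R(c)^2.$$

Lemma 3.2 now forces $c=c_*$. Finally, $c_*>d$, so the angles $\bar\theta\pm\psi_*$ lie strictly between $\theta_{\min}$ and $\theta_{\max}$. The parameters (13) are therefore finite and positive. ■

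**Theorem 3.3.** *For each $e\in(0,1]$ there is a number $d_*(e)$, with $0<d_*(e)<\min\{e,3-2\sqrt2\}$, such that under the assumptions of Theorem 3.2:*

1. *if $d>d_*(e)$, the optimal triples are exactly (13), and $\rho_{\rm opt}<\gamma^*$;*
2. *if $d<d_*(e)$, the only optimal triple is (3);*
3. *if $d=d_*(e)$, all three triples are optimal.*

**Proof.** Fix $e$ and regard $R_*=R(c_*)$ as a function of $d\in(0,e)$. It is differentiable because $\Lambda'(c_*)>0$. Since $R'(c_*)=0$, we may compute its derivative with $w$ held fixed. Let a dot denote this derivative with respect to $d$. Then $\dot c=e/(2c)$ and

$$\dot N=-2h-4we\le-2h,\qquad\frac{\dot D}D=\frac{c+e}{cD}\ge\frac12,\qquad\Big(\frac pc\Big)^{\!\cdot}=\frac{2c^2-pe}{2c^3}<0.$$

Thus $z=w/(2+p/c)$ increases and $s$ decreases. Consequently

$$\frac{\dot R_*}{R_*}<-\frac hN-\frac12.$$

By Lemma 3.2, $4w(1-c^2)\le\sqrt w\,N$, so $h^2\ge(1-\sqrt w)N$. Using (11) as well, we get $4h\sqrt w\le N\le2h^2$, that is, $\sqrt w\le h/2$. Hence

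$$\frac hN\ge\frac{1-\sqrt w}h\ge\frac1h-\frac12,\qquad\text{and so}\qquad\frac{\dot R_*}{R_*}<-\frac1h\le-\frac1{1-d}.$$

This shows that $R_*/(1-d)$ is strictly decreasing in $d$. By (9), it tends to $1$ as $d\to0$. Moreover,

$$\frac{R_*}{1-d}<\frac{R(c_+)}{1-d}=\frac{e-d}{(1-d)(\sqrt e+\sqrt d)^2}\le\frac1{(1+\sqrt d)^2}.\tag{16}$$

As $d\to e$, the third expression in (16) tends to $0$ if $e<1$ and to $1/4$ if $e=1$. So $R_*/(1-d)$ crosses $1/2$ exactly once. The last expression in (16) is at most $1/2$ for $d\ge3-2\sqrt2$, which gives the bound on $d_*(e)$. Theorem 3.2 completes the proof. ■

**Remark 3.1.** Only three angles enter the answer: the two extreme ones and the one nearest to $\bar\theta$. By Lemma 3.2, $c_*$ can be computed by bisection. If only an interval containing the angles is known, one applies the formulas to that interval with $e=1$. The resulting parameters minimize the worst spectral radius over all pairs with angles in the interval.

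## 4. Comparison with some known methods

The choice $\alpha=1$ in (2) is the TTSCSP method, which contains the DSS method. The choice $\omega\delta=1$ gives two steps of the PFPAE method.

**Theorem 4.1.** *Under the assumptions of Theorem 3.2, the following statements hold.*

1. *The number $\rho_{\rm opt}$ is strictly smaller than the spectral radius of the TTSCSP and DSS methods, whatever their parameters.*
2. *The number $\rho_{\rm opt}$ is strictly smaller than the best spectral radius of two PFPAE steps if and only if $d>d_*(e)$.*
3. *We have $\rho_{\rm opt}<2\gamma^*/(1+\sqrt d)^2$.*

**Proof.** No minimizer in Theorem 3.2 has $\alpha=1$, which proves the first statement. Of the three candidates, only (3) has $\omega\delta=1$, so the second follows from Theorem 3.3. The third follows from (16). ■

Thus the quasi-optimal parameters of [9] are never optimal for $\Theta\le80^\circ$, and as $\Theta\to0$ they lose a factor of at least about two. These comparisons are within the family (2). We do not claim superiority over block methods such as the PGSOR method, whose optimal factor is below $3-2\sqrt2$ [15].

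## 5. The nonstationary TSP iteration method

Now let the $l$th half-step have its own parameters $\alpha_l>0$ and $\phi_l\in(0,\pi/2)$. They may depend on a given interval $[\theta_{\min},\theta_{\max}]\subset[0,\pi/2]$ of length $\Theta\in(0,\pi/2)$, but on nothing else. Consider all pairs $(W,T)$ with angles in this interval. By the proof of Lemma 2.1, the worst error reduction in the norm $\|\cdot\|_{W+T}$ after $m$ full steps is

$$E_m=\max_{\theta_{\min}\le\theta\le\theta_{\max}}\ \prod_{l=1}^{2m}F_{\alpha_l}(\theta-\phi_l)^{1/2}.$$

The optimal asymptotic convergence factor is

$$q=\inf\ \limsup_{m\to\infty}E_m^{1/m},$$

where the infimum is over all parameter sequences. Let $\Omega=[0,1]\times[d,1]$.

**Lemma 5.1.** *(a) For every probability measure $\sigma$ on $[d,1]$, every parameter sequence and every $m$,*

$$\log E_m\ge m\inf_{(\alpha,c)\in\Omega}\frac12\int\log H(\alpha,c,t)\,d\sigma(t).$$

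*(b) Let $\nu$ be a probability measure on $\Omega$ that is carried by $\{\alpha>0,\ c>d\}$. Then*

$$\log q\le\sup_{d\le t\le1}\frac12\int\log H(\alpha,c,t)\,d\nu(\alpha,c).$$

**Proof.** (a) As in Lemma 3.1, we may assume $\alpha_l\le1$ and $\phi_l\in[\theta_{\min},\theta_{\max}]$. Put $c_l=\cos2(\phi_l-\bar\theta)$. Multiplying the products at $\theta=\bar\theta+x$ and $\theta=\bar\theta-x$ gives

$$E_m^4\ge\prod_{l=1}^{2m}H(\alpha_l,c_l,\cos2x).$$

Take logarithms and integrate with respect to $t=\cos2x$.

(b) Choose points $(\alpha_k,c_k)$ with $\alpha_k>0$ and $c_k>d$ whose empirical measures converge weakly to $\nu$. In step $k$, use $\alpha_k$ and the two angles $\bar\theta\pm\frac12\arccos c_k$. Then $E_m^2=\prod_{k\le m}H(\alpha_k,c_k,\tau_m)$ for some $\tau_m\in[d,1]$.

Pass to a subsequence that realizes the upper limit of $E_m^{1/m}$ and along which $\tau_m\to t$. For $\varepsilon>0$ the function $\log(H+\varepsilon)$ is uniformly continuous, so

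$$\limsup\frac1m\log E_m\le\frac12\int\log(H(\alpha,c,t)+\varepsilon)\,d\nu.$$

Let $\varepsilon\downarrow0$ and use monotone convergence. ■

For $0<x<1$ let

$$q_0(x)=\exp\left(-\pi\frac{K(x)}{K(\sqrt{1-x^2})}\right).$$

This is the nome of modulus $\sqrt{1-x^2}$, and it is strictly decreasing from $1$ to $0$. For $d<y\le1$ put $K_y=K(\sqrt{1-d^2/y^2})$, and define the probability measure $\sigma_y$ on $[d,y]$ and its potential by

$$d\sigma_y(t)=\frac{y\,dt}{K_y\sqrt{(t^2-d^2)(y^2-t^2)}},\qquad U_y(c)=\int\log\frac{|c-t|}{c+t}\,d\sigma_y(t).$$

This is the classical equilibrium measure of Zolotarev's problem [11–13]. The potential is continuous and satisfies

$$U_y(c)=\log q_0(d/y)\quad(d\le c\le y),\qquad U_y'(c)=\frac{\pi y}{K_y\sqrt{(c^2-d^2)(c^2-y^2)}}\quad(c>y).\tag{17}$$

Indeed, the substitution $v=t^2$ turns $U_y'$ into the Cauchy transform of an arcsine density, whose principal value vanishes on the support. Integrating from infinity gives

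$$U_y(c)=-\frac\pi{K_y}\int_0^{\arcsin(y/c)}\frac{dx}{\sqrt{1-(d/y)^2\sin^2x}}\qquad(c\ge y),\tag{18}$$

and $c=y$ yields the constant in (17).

Write

$$J_y(\alpha,c)=\frac12\int\log H(\alpha,c,t)\,d\sigma_y(t).$$

The Cauchy–Schwarz inequality applied to (4) gives $\sqrt H\ge\beta^2+\alpha^2|c-t|/(c+t)$. The function $v\mapsto\log(\beta^2+\alpha^2\exp v)$ is convex, so Jensen's inequality gives

$$J_y(\alpha,c)\ge\log\left(\beta^2+\alpha^2\exp U_y(c)\right).\tag{19}$$

**Theorem 5.1.** *For $0<\Theta<\pi/2$,*

$$\frac{q_0(d)}{1+q_0(d)}\le q\le q_0(d).$$

*If $\sin\Theta\,K(\sin\Theta)\le\pi$, then $q=q_0(d)$, and $E_m\ge q_0(d)^m$ for every $m$ and every parameter sequence.*

**Proof.** For the upper bound, apply Lemma 5.1(b) with $\alpha=1$ and $c$ distributed according to $\sigma_1$, and use (5) and (17). The lower bound follows from Lemma 5.1(a) and (19), because $\min_\alpha(\beta^2+\alpha^2q_0)=q_0/(1+q_0)$.

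For the last assertion we show that $J_1\ge\log q_0(d)$ on $\Omega$. Substituting $t=\cos\vartheta$ and symmetrizing turns $\sigma_1$ into the probability density

$$f(\vartheta)=\frac1{2K_1\sqrt{\cos^2\vartheta-d^2}},\qquad|\vartheta|<\Theta,\qquad K_1=K(\sin\Theta).$$

Let $c=\cos\varphi$ with $0\le\varphi\le\Theta$. Since $4\cos^2x\,F_\alpha(x)=1+s^2-2s\cos2x$, for $0<s<1$ we obtain

$$s\,\frac{\partial J_1}{\partial s}=1-\mathcal P(s,\varphi),\qquad\mathcal P(s,\varphi)=\int_{-\Theta}^\Theta P_s(\varphi-\vartheta)f(\vartheta)\,d\vartheta.\tag{20}$$

Here $P_s(x)=(1-s^2)/(1+s^2-2s\cos x)$ is the Poisson kernel. Thus $\mathcal P$ is a positive harmonic function in the unit disc, with polar coordinates $(s,\varphi)$. By dominated convergence, $J_1$ is continuous in $s$ on $[0,1]$.

We claim that $\mathcal P\ge1$ on the sector $|\varphi|\le\Theta$. On the open arc $|\varphi|<\Theta$, its boundary values are

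$$2\pi f(\varphi)\ge2\pi f(0)=\frac\pi{\sin\Theta\,K(\sin\Theta)}\ge1.\tag{21}$$

For the two bounding radii, put $\zeta=\pi\vartheta/(2\Theta)$. Then $0\le\Theta-\vartheta\le\pi/2-\zeta\le\pi$. The kernel $P_s$ decreases on $[0,\pi]$ and $f$ is even, so

$$\mathcal P(s,\pm\Theta)\ge\int P_s\!\left(\tfrac\pi2-\zeta\right)f(\vartheta)\,d\vartheta=\int\frac{1-s^4}{(1+s^2)^2-4s^2\sin^2\zeta}\,f(\vartheta)\,d\vartheta.$$

The last fraction has mean value $1$ over $|\vartheta|<\Theta$. Both it and $f$ increase with $|\vartheta|$. By Chebyshev's integral inequality, the integral is at least $1$.

We now use the extended minimum principle [16, Section 3.6]. It states that a harmonic function bounded below on a bounded domain is at least $1$ if its lower limit is at least $1$ at all but finitely many boundary points. This proves the claim.

By (20), $J_1(\alpha,c)\ge J_1(1,c)=\log q_0(d)$ for $1/2\le\alpha\le1$. For $\alpha\le1/2$, (7) and (5) give

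$$H(\alpha,c,t)\ge H(\alpha,1,t)\ge H(1/2,1,t),$$

so the same bound holds. Lemma 5.1(a) finishes the proof. ■

**Remark 5.1.** The factor $q_0(d)$ is attained by the unrelaxed steps with

$$c_k=\operatorname{dn}\big(\{k\sqrt2\}K_1,\ \sin\Theta\big),$$

where $\{\cdot\}$ is the fractional part. Indeed, $\sigma_1$ is the image of Lebesgue measure on $[0,1]$ under $v\mapsto\operatorname{dn}(vK_1,\sin\Theta)$. So, below the threshold of Theorem 5.1, relaxation is of no asymptotic use, although the stationary optimum always requires it.

The next theorem shows that the threshold is sharp. Put

$$g(y)=\min_{0\le\alpha\le1}J_y(\alpha,1)=\min_{0\le\alpha\le1}\int\log\left(\beta^2+\alpha^2\frac{1-t}{1+t}\right)d\sigma_y(t).$$

Minimizing the integrand pointwise, and taking $\alpha=1/2$, we obtain

$$\int\log\frac{1-t}2\,d\sigma_y(t)\le g(y)\le\int\log\frac1{2(1+t)}\,d\sigma_y(t).\tag{22}$$

**Theorem 5.2.** *Let $\Theta<\pi/2$ and $\sin\Theta\,K(\sin\Theta)>\pi$. Then the equation*

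$$g(\xi)=\log q_0(d/\xi)\tag{23}$$

*has a root $\xi\in(d,1)$, and every such root satisfies $q\le q_0(d/\xi)<q_0(d)$.*

**Proof.** Now $2\pi f(0)<1$. By (20), $J_1(\alpha,1)<J_1(1,1)=\log q_0(d)$ for some $\alpha<1$. The measures $\sigma_y$ depend weakly continuously on $y$, so $g(y)<\log q_0(d/y)$ for $y$ near $1$. As $y\downarrow d$, $g(y)$ stays bounded by (22), whereas $\log q_0(d/y)\to-\infty$. Since $g$ is continuous on $(d,1)$, a root $\xi$ exists.

Let $\hat\alpha$ attain $g(\xi)$. On $[d,\xi]$ we have $0<(1-t)/(1+t)<1$, so $1/2<\hat\alpha<1$. With $s=2\hat\alpha-1\in(0,1)$, define

$$L(t)=\frac12\log H(\hat\alpha,1,t)=\log\frac{1+s^2-2st}{2(1+t)},$$

$$B(t)=-L'(t)\sqrt{t^2-d^2}=\left(\frac{2s}{1+s^2-2st}+\frac1{1+t}\right)\sqrt{t^2-d^2}.$$

Both $2s/(1+s^2-2st)$ and $\sqrt{t^2-d^2}/(1+t)$ increase on $[d,1]$. Hence $B$ is increasing. Also $B(d)=0$ and $B'(t)=O((t-d)^{-1/2})$. Therefore the function

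$$a(y)=\frac{2y}\pi\int_d^y\frac{B'(x)\,dx}{\sqrt{y^2-x^2}}$$

is nonnegative and bounded. Tonelli's theorem and the identity $\int_x^t2y\,[(t^2-y^2)(y^2-x^2)]^{-1/2}dy=\pi$ show that

$$\int_d^t\frac{a(y)\,dy}{\sqrt{t^2-y^2}}=B(t),\qquad d<t\le1.\tag{24}$$

Define a finite positive measure on $[d,\xi]$, of mass $\mu$ say, by

$$\nu_0=\int_d^\xi\sigma_y\,\frac{K_y\,a(y)}{\pi y}\,dy.$$

It has no atoms. Set

$$\Phi(t)=L(t)+\int\log\frac{|c-t|}{c+t}\,d\nu_0(c)=L(t)+\int_d^\xi U_y(t)\frac{K_y\,a(y)}{\pi y}\,dy.$$

This is finite, because $K_y|U_y(t)|\le\pi K(d/y)$ is integrable in $y$. By (17) and Tonelli's theorem,

$$\Phi(t)-\Phi(d)=\int_d^t\left[-B(x)+\int_d^{\min\{x,\xi\}}\frac{a(y)\,dy}{\sqrt{x^2-y^2}}\right]\frac{dx}{\sqrt{x^2-d^2}}.$$

By (24), the bracket vanishes for $x\le\xi$ and is nonpositive for $x>\xi$. Thus $\Phi$ attains its maximum on $[d,1]$ at every point of $[d,\xi]$. The symmetry of the kernel, (17) and (23) then give

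$$\max\Phi=\int\Phi\,d\sigma_\xi=g(\xi)+\int U_\xi\,d\nu_0=(1+\mu)\log q_0(d/\xi).$$

Let $\nu$ consist of a unit mass at $(\hat\alpha,1)$ and the measure $\nu_0$ on the line $\alpha=1$, divided by $1+\mu$. Lemma 5.1(b) gives $q\le q_0(d/\xi)$. ■

This construction mixes a single under-relaxed step, taken at the central angle, with unrelaxed steps whose angles lie near the ends of the interval. For very wide spectra it is optimal. Let

$$\vartheta_3(x)=\sum_{j\in\mathbb Z}x^{j^2},\qquad\vartheta_4(x)=\sum_{j\in\mathbb Z}(-1)^jx^{j^2}.$$

**Theorem 5.3.** *If $0<d\le10^{-4}$, then (23) has exactly one root $\xi\in(d,1)$, and $q=q_0(d/\xi)$. As $d\to0$,*

$$q=\frac12-\frac d{2\vartheta_4(1/2)^2}+O(d^2),\qquad\frac1{2\vartheta_4(1/2)^2}=34.08\ldots$$

**Proof.** Here $K_1>\log(4/d)>10$, so Theorem 5.2 applies. Let $\xi$ be any root and $\hat q=q_0(d/\xi)$. By (22), $(1-\xi)/2\le\hat q<1/2$. The classical identities [17, Section 22.2] read

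$$\frac d\xi=\frac{\vartheta_4(\hat q)^2}{\vartheta_3(\hat q)^2},\qquad K_\xi=\frac\pi2\vartheta_3(\hat q)^2.\tag{25}$$

We have $\vartheta_3(1/2)=2.1289\ldots$ and $\vartheta_4(1/2)=0.12112\ldots$. By the monotonicity of $q_0$ and $K$, it follows that

$$\xi<310d\le0.031,\qquad K_\xi<7.2,\qquad0.48<\hat q<0.5.$$

Also $\hat q=\exp U_\xi(\sqrt{d\xi})\le\tanh(\frac14\log(\xi/d))$ and $\tanh\frac12<0.48$. Hence $\log(\xi/d)>2$.

By Lemma 5.1(a) and Theorem 5.2, it suffices to prove $J_\xi\ge\log\hat q$ on $\Omega$. This also proves that the root is unique, since $q_0$ is injective. We distinguish three cases.

(i) *$\alpha\le3/4$.* By (7), $J_\xi(\alpha,c)\ge J_\xi(\alpha,1)\ge g(\xi)=\log\hat q$.

(ii) *$\alpha>3/4$ and $c\ge2\xi$.* The integrand in (18) is increasing and $\arcsin(\xi/c)\le\pi/6$. Hence $\exp U_\xi(c)\ge\hat q^{1/3}>7/9$. By (19),

$$\exp J_\xi(\alpha,c)\ge\beta^2+\tfrac79\alpha^2\ge\tfrac12>\hat q.$$

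(iii) *$\alpha>3/4$ and $c<2\xi$.* Put $\varepsilon=20\beta\in[0,5)$ and $\hat c=\min\{c,\xi\}$. For $t\in[d,\xi]$ we have $4/(c+t)^2>401$. Since $0<s\le\alpha^2\le1$,

$$H(\alpha,c,t)=\alpha^2s\,H(1,c,t)+\beta^2\left(\frac{4\alpha^2}{(c+t)^2}-s\right)\ge\alpha^2s\left[H(1,\hat c,t)+\varepsilon^2\right].$$

By convexity in $\beta$, $-\frac12\log(\alpha^2s)\le3\beta=0.15\varepsilon$ for $0\le\beta\le1/4$. Therefore

$$J_\xi(\alpha,c)\ge\log\hat q-0.15\varepsilon+\Gamma,\qquad\Gamma=\frac12\int\log\left(1+\frac{\varepsilon^2}{H(1,\hat c,t)}\right)d\sigma_\xi(t).$$

If $1\le\varepsilon<5$, then $H(1,\hat c,t)\le1$ gives $\Gamma\ge\frac12\log(1+\varepsilon^2)\ge0.15\varepsilon$.

If $\varepsilon<1$, put $v=\log(t/\hat c)$. Then $H(1,\hat c,t)=\tanh^2(v/2)\le v^2/4$ and $d\sigma_\xi\ge dv/K_\xi$. Since $\log(\xi/d)>2$, the range of $v$ contains $[0,1]$ or $[-1,0]$. Thus

$$\Gamma\ge\frac1{2K_\xi}\int_0^\varepsilon\log\frac{4\varepsilon^2}{v^2}\,dv=\frac{(1+\log2)\,\varepsilon}{K_\xi}\ge0.15\varepsilon.$$

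This proves $q=\hat q$.

Finally, $\xi=O(d)$, and by (25),

$$\int t\,d\sigma_\xi=\frac{\pi\xi}{2K_\xi}=\frac d{\vartheta_4(\hat q)^2}.$$

Both bounds in (22) therefore equal $\log\frac12-d/\vartheta_4(\hat q)^2+O(d^2)$. In particular $\hat q=\frac12+O(d)$, and the expansion follows. ■

**Remark 5.2.** The uniform constant $1/2$ of [9, Theorem 3.4] therefore cannot be lowered by any parameter sequence of the kind considered here. The distance from $1/2$ does improve. For small $d$ it is $d/2$ for the best stationary parameters on the interval, and about $34d$ for the best sequences. At the other extreme, as $\Theta\to0$, we have $q\sim\Theta^2/16$, while $\gamma^*\sim\Theta^2/4$.

## 6. Numerical values

Table 1 gives rounded values of the formulas above for $e=1$. They are illustrations and are not used in any proof. The column $R(c_+)$ is the factor obtained with $\alpha=1$ and $c=\sqrt d$.

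**Table 1.** Convergence factors per full step and optimal stationary parameters.

| $d=\cos\Theta$ | $\gamma^*$ from [9] | $R(c_+)$ | $\rho_{\rm opt}$ | optimal $\alpha$ | optimal $c$ | $q$ |
|---|---|---|---|---|---|---|
| 0.50 | 0.250 | 0.172 | 0.162 | 0.947 | 0.698 | 0.086 |
| 0.30 | 0.350 | 0.292 | 0.274 | 0.941 | 0.532 | 0.146 |
| 0.20 | 0.400 | 0.382 | 0.360 | 0.946 | 0.429 | 0.191 |
| 0.15 | 0.425 | 0.442 | 0.419 | 0.951 | 0.370 | $<0.222$ |
| 0.10 | 0.450 | 0.519 | 0.450 | 0.550 | 1 | $<0.263$ |

The threshold of Theorem 3.3 is $d_*(1)\approx0.143$, that is, $\Theta\approx81.8^\circ$. There the optimal $\alpha$ jumps from about $0.95$ to about $0.57$. The threshold of Theorems 5.1 and 5.2 is $d\approx0.168$, that is, $\Theta\approx80.3^\circ$. The values of $\alpha$ in the first four rows lie in the range $0.93$–$0.98$ found by trial in Tables 1–3 of [9].

## 7. Concluding remarks

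For the system (1) we have obtained a necessary and sufficient convergence condition for the TSP iteration method. For pairs with at least three distinct angles we have found all of its optimal parameters, and we have identified exactly when the quasi-optimal parameters of [9] are optimal. This answers the question left open there.

For variable parameters chosen from spectral bounds, under-relaxation improves the worst-case asymptotic factor if and only if $\sin\Theta\,K(\sin\Theta)>\pi$. The optimal factor is known exactly when this inequality fails, and also when $\cos\Theta\le10^{-4}$. Between these two ranges we have only the bounds of Theorems 5.1 and 5.2, and the exact value remains open. All results assume that the inner systems are solved exactly.

## References

[1] Z.-Z. Bai, M. Benzi, F. Chen, Modified HSS iteration methods for a class of complex symmetric linear systems, Computing 87 (2010) 93–111.

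[2] Z.-Z. Bai, M. Benzi, F. Chen, On preconditioned MHSS iteration methods for complex symmetric linear systems, Numer. Algorithms 56 (2011) 297–317.

[3] D. Hezari, D.K. Salkuyeh, V. Edalatpour, A new iterative method for solving a class of complex symmetric system of linear equations, Numer. Algorithms 73 (2016) 927–955.

[4] Z. Zheng, F.-L. Huang, Y.-C. Peng, Double-step scale splitting iteration method for a class of complex symmetric linear systems, Appl. Math. Lett. 73 (2017) 91–97.

[5] D.K. Salkuyeh, Two-step scale-splitting method for solving complex symmetric system of linear equations, arXiv:1705.02468.

[6] D.K. Salkuyeh, T.S. Siahkolaei, Two-parameter TSCSP method for solving complex symmetric system of linear equations, arXiv:1705.02464.

[7] M. Dehghan, A. Shirilord, Accelerated double-step scale splitting iteration method for solving a class of complex symmetric linear systems, Numer. Algorithms 83 (2020) 281–304.

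[8] X.-Y. Xiao, X. Wang, A new single-step iteration method for solving complex symmetric linear systems, Numer. Algorithms, doi:10.1007/s11075-017-0393-y.

[9] Z.-G. Huang, L.-G. Wang, Z. Xu, J.-J. Cui, An efficient two-step iterative method for solving a class of complex symmetric linear systems, Comput. Math. Appl. 75 (2018) 2473–2498.

[10] B. Li, J. Cui, Z. Huang, X. Xie, A dual-parameter double-step splitting iteration method for solving complex symmetric linear equations, Appl. Math. 69 (2024) 311–337.

[11] E. Wachspress, The ADI Model Problem, Springer, New York, 2013.

[12] B. Beckermann, A. Townsend, On the singular values of matrices with displacement structure, SIAM J. Matrix Anal. Appl. 38 (2017) 1227–1248.

[13] E.B. Saff, V. Totik, Logarithmic Potentials with External Fields, Springer, Berlin, 1997.

[14] V.S. Buyarov, E.A. Rakhmanov, Families of equilibrium measures in an external field on the real axis, Sb. Math. 190 (1999) 791–802.

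[15] D. Hezari, V. Edalatpour, D.K. Salkuyeh, Preconditioned GSOR iterative method for a class of complex symmetric system of linear equations, Numer. Linear Algebra Appl. 22 (2015) 761–776.

[16] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, Cambridge, 1995.

[17] F.W.J. Olver, D.W. Lozier, R.F. Boisvert, C.W. Clark (Eds.), NIST Handbook of Mathematical Functions, Cambridge University Press, New York, 2010.
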